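\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ln}[1]{\left\|#1\right\|_{L^2}}
\DeclareMathOperator{\tr}{tr}

\title{Primal-dual distributed TD-learning is minimax optimal\\ on every connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case mean-squared error of the primal-dual distributed temporal difference (TD) learning algorithm of Lim and Lee. With a suitable gain and step-size, and after a burn-in period, the final primal and dual iterates have error $\cO(\tau R^2/((1-\gamma)^3w^2k))$ after $k$ Markovian observations. Here $\tau$ is the mixing time, $R$ bounds the rewards, $\gamma$ is the discount factor, and $w$ is the smallest eigenvalue of the feature covariance. The bound contains no parameter of the graph, no dimension and no logarithm, and we prove that no estimator, centralized or not, improves it by more than a constant factor. It follows from finite-time bounds that hold for every gain, for constant and diminishing step-sizes, and for i.i.d.\ and Markovian observations. The burn-in is nearly linear in the condition number $\kappa$ of the graph Laplacian. A change of the dual update makes it nearly linear in $\sqrt\kappa$, which is the best possible order.
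\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning \citep{sutton} estimates the value function of a policy from observed transitions. With linear function approximation, its convergence was proved by \citet{tvr}, and finite-time bounds were given by \citet{bhandari} and \citet{srikant}.

In a networked multi-agent Markov decision process (MAMDP), $N$ agents observe a common state, receive private rewards, and exchange parameters over a graph. For this setting, \citet{limlee} proposed a primal-dual algorithm that uses the graph Laplacian in place of a doubly stochastic matrix. Let $\lambda_2$ and $\lambda_N$ be the smallest positive and the largest eigenvalue of the Laplacian, and let $\kappa:=\lambda_N/\lambda_2$. With $q$ features and Markovian observations, their main theorem bounds the mean-squared error of the $k$-th iterate by
\begin{equation}\label{eq:old}
\cO\left(\frac{\tau'}{k}\,\frac{qR^2}{(1-\gamma)^4w^4}\,\frac{\lambda_N^5}{\min\{1,\lambda_2\}^4}\right),
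\end{equation}
where the mixing time $\tau'$ grows logarithmically with the number of iterations. Both \eqref{eq:old} and its i.i.d.\ counterpart contain a graph factor of at least $\kappa^4$, which is of order $N^8$ on a cycle. From their experiments, Lim and Lee suggested that $\lambda_N$ might be removable in some cases.

We show that the whole graph factor can be removed on every connected graph, and we find the correct dependence on the other parameters. The contributions are the following.
\begin{enumerate}
\item For the unchanged algorithm and every value of its gain, we bound the primal and dual errors by a decaying initial error plus a noise term. The noise term is at most the step-size times a quantity that does not depend on the graph. The eigenvalue $\lambda_N$ only limits the largest step-size (Theorems~\ref{thm:iid} and~\ref{thm:markov}).
\item With a tuned gain and step-size, \eqref{eq:old} improves to $\cO(\tau R^2/((1-\gamma)^3w^2k))$ (Corollary~\ref{cor:rate}). This rate is minimax optimal jointly in $\tau,R,\gamma,w$ and $k$ (Theorem~\ref{thm:minimax}).
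\item For a fixed MDP, the rate holds after $\tilde\cO(\kappa)$ iterations. Two variants, which still communicate once per observation, need only $\tilde\cO(\sqrt\kappa)$ iterations (Corollary~\ref{cor:rate} and Theorem~\ref{thm:cascade}). On a path, every algorithm needs $\Omega(\sqrt\kappa)$ iterations (Theorem~\ref{thm:network}).
\end{enumerate}

\textbf{Related Works.}
The bounds of \citet{doan19,doan21} and \citet{sun} for consensus-based TD-learning depend on the spectral gap of the network. \citet{wang20} used gradient tracking to obtain a limiting error free of the network under a constant step-size. \citet{liwai} proved a network-independent $\cO(1/k)$ rate for the network average of the iterates, which no single agent holds. \citet{liu} let the agents learn separately from i.i.d.\ observations and average once at the end. This needs little communication, but the agents have no estimate of the global solution while they learn. \citet{yang} obtained an $\cO(1/k)$ rate on directed graphs, with a projection step in the Markovian case. Our bounds concern the agents' own final iterates and use no projection.

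In decentralized stochastic optimization, which has a different noise model, \citet{yuan} obtained a transient time linear in the inverse spectral gap. They reduced it to the square root by using several gossip rounds per update; see also \citet{sunyuan}. For a single agent, instance-dependent upper and lower bounds for averaged or variance-reduced TD-learning are given by \citet{mou} and \citet{lilan}, and an i.i.d.\ minimax lower bound for value estimation is given by \citet{liwu}.

The closest precedent for our analysis is \citet{simpson}. They showed that the $\mathcal H_2$ norm of continuous-time saddle-point dynamics, with a symmetric Hessian and additive white noise, does not depend on the constraint matrix. In TD-learning the system matrix is random and non-symmetric, and the noise is correlated with the iterate. The other tools that we borrow are credited where they are used.

\section{Preliminaries}

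\subsection{Markov decision process}
Fix a policy in a finite MDP with discount factor $\gamma\in(0,1)$. Let $P$ be the induced transition matrix, $d$ its stationary distribution, and $\phi(s)\in\R^q$ the feature vector of state $s$. The value function is approximated by $\phi(s)^\top\theta$.

An observation is a tuple $o=(s,s',r^1,\dots,r^N)$, where the next state $s'$ and the rewards of the $N$ agents are generated from $s$ by the policy. We write $\E_d$ for the expectation when $s\sim d$. In the \emph{i.i.d.\ model}, $o_0,o_1,\dots$ are independent with this law. In the \emph{Markovian model}, $s_{k+1}=s_k'$, the law of $s_0$ is arbitrary, and $\tau\ge1$ is an integer with
\begin{equation}\label{eq:mix}
\max_s d_{\mathrm{TV}}(P^\tau(s,\cdot),d)\le 1/4 .
\end{equation}
In statements that cover both models, we put $\tau=1$ for the i.i.d.\ model.

\begin{assumption}\label{as}
We have $\|\phi(s)\|\le1$, $|r^i|\le R$, and $\Sigma:=\E_d[\phi(s)\phi(s)^\top]\succeq wI$ for some $w\in(0,1]$.
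\end{assumption}
The assumption is in force throughout. We use the abbreviations
\[
\mu:=(1-\gamma)w,\qquad \cB:=\frac{R^2}{(1-\gamma)^2w}.
\]

\subsection{Multi-agent MDP}
The agents communicate over a connected undirected graph whose Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Agent $i$ sees only $(s,s',r^i)$. Its TD direction is
\[
g^i(o;\theta):=r^i\phi(s)-A(o)\theta,\qquad A(o):=\phi(s)(\phi(s)-\gamma\phi(s'))^\top .
\]
Let $A:=\E_dA(o)$, $b_i:=\E_d[r^i\phi(s)]$ and $b:=\frac1N\sum_ib_i$. Every agent seeks the solution $\theta_c$ of the projected Bellman equation $A\theta_c=b$.

\begin{lemma}\label{lem:td}
For all $x\in\R^q$,
\begin{equation}\label{eq:coco}
x^\top Ax\ge\mu\|x\|^2,\qquad \E_d\|A(o)x\|^2\le2x^\top Ax .
\end{equation}
Moreover, $\|\theta_c\|^2\le\cB$, $\;\|g^i(o;\theta_c)\|\le 3R/\mu$, and $\E_d\|g^i(o;\theta_c)\|^2\le4\mu\cB$.
\end{lemma}
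The proof is in Appendix~\ref{app:tech}. It uses the standard expression of $x^\top Ax$ as a Dirichlet form \citep[see][]{split}.

\section{Analysis of primal-dual gradient dynamics}\label{sec:pd}

In the eigenbasis of $L$, the algorithms of Section~\ref{sec:dtd} split into systems of the form
\begin{equation}\label{eq:mode}
z_{k+1}=(I-\alpha_kB(o_k))z_k+\alpha_kJ\xi(o_k),\qquad \E_d\,\xi(o)=0 .
\end{equation}
Fix $\Lambda\ge0$ and $0<\rho\le\mu/160$. We consider two kinds of system.
\begin{enumerate}
\item A \emph{consensus mode} has $z=x\in\R^q$, $B(o)=A(o)$, $J=I$ and $\ell=0$.
\item A \emph{disagreement mode} has $z=(x,y)\in\R^{2q}$ and
\[
B(o)=\begin{bmatrix}A(o)+\ell I&mI\\-mI&0\end{bmatrix},\qquad J=\begin{bmatrix}I\\0\end{bmatrix},
\qquad 0<\ell\le m,\quad 160\rho\le m^2\le\Lambda\ell .
\]
\end{enumerate}
In both cases, let $B:=\E_dB(o)$ and $\nu:=\mu+\ell$. The step-sizes are positive and satisfy
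\begin{equation}\label{eq:step}
\alpha_0\le\frac1{40(1+\Lambda)},\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\rho .
\end{equation}
This allows constant step-sizes, and $\alpha_k=h_1/(k+h_2)$ with $h_1\ge1/\rho$. Put $t_k:=\sum_{i<k}\alpha_i$. Since $\alpha_k/\alpha_{k+1}\le e^{\rho\alpha_k}$,
\begin{equation}\label{eq:slow}
\alpha_k\le\alpha_ne^{\rho(t_n-t_k)}\qquad(k\le n).
\end{equation}

A single Lyapunov inequality bounds the effect of the noise by its variance divided by the decay rate, and the decay rate is small on a poorly connected graph. We therefore use two Lyapunov functions, $W$ for the decay rate and $V$ for the noise.

\begin{lemma}\label{lem:lyap}
Every mode has positive definite quadratic forms $W$ and $V$ with $\frac34\|z\|^2\le W(z)\le\frac54\|z\|^2$ and $V(Jv)\le2\|v\|^2$, such that for $0<\alpha\le\alpha_0$,
\begin{align}
\E_dW(z-\alpha B(o)z)&\le(1-4\rho\alpha)W(z),\label{eq:W}\\
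\E_dV(z-\alpha B(o)z)&\le(1-4\rho\alpha)V(z)-\alpha\nu\|z\|^2.\label{eq:V}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:lyap}. The form $W$ has a cross term as in \citet{qu} and \citet{limlee}, with a weight that we choose separately for each mode. The second form is a matrix version of a classical energy for the damped oscillator:
\[
V(x,y)=\|x\|^2+2\|y\|^2+\|x+m^{-1}(A+\ell I)y\|^2 .
\]
It is badly conditioned when $m$ is small. However, the noise enters only along $y=0$, where $V$ does not depend on $m$.

For Markovian observations, we also need the response of the mean dynamics to a single input. Let $\Psi_{k,n}:=\prod_{i=k}^{n-1}(I-\alpha_iB)$, whose factors commute.

\begin{lemma}\label{lem:resp}
Fix $n$, and put $T_k:=t_n-t_k$ and $G_k:=\Psi_{k+1,n}J$. For $k<n$ and $v\in\R^q$,
\begin{gather}
\|\Psi_{k,n}\|^2\le\tfrac53e^{-4\rho T_k},\label{eq:decay}\\
\sum_{i<n}\alpha_ie^{4\rho T_i}\|G_iv\|^2\le\frac{2\|v\|^2}{\nu},\label{eq:energy}\\
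\|G_k\|\le3\psi_k,\qquad\text{where }\psi_k:=\frac{e^{-2\rho T_k}}{\sqrt{1+\nu T_k}} .\label{eq:point}
\end{gather}
\end{lemma}
The proof is in Appendix~\ref{app:resp}. The denominator in \eqref{eq:point} gives a polynomial decay that persists however small $\rho$ is.

\section{Distributed TD-learning}\label{sec:dtd}

Agent $i$ keeps a primal vector $\theta^i$ and a dual vector $u^i$. A bar denotes the stacked vector over all agents, or the Kronecker product of an $N\times N$ matrix with $I_q$. Given a gain $\eta>0$ and deterministic initial values, consider
\begin{equation}\label{eq:alg}
\begin{aligned}
\bar\theta_{k+1}&=\bar\theta_k+\alpha_k\big(\bar g_k-\eta\bar L\bar\theta_k-\bar M\bar u_k\big),\qquad g_k^i:=g^i(o_k;\theta_k^i),\\
\bar u_{k+1}&=\bar u_k+\alpha_k\bar M\bar\theta_k .
\end{aligned}
\end{equation}
\begin{description}
\item[Algorithm 1.] Take $M=\eta L$. This is exactly the algorithm of \citet{limlee}, which is based on the dynamics of \citet{wangelia}.
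\item[Algorithm 2.] Take $M=\eta(\lambda_NL)^{1/2}$ and $\bar u_0=0$. The agents store $\bar v_k:=\bar M\bar u_k$, which has the local update $\bar v_{k+1}=\bar v_k+\alpha_k\eta^2\lambda_N\bar L\bar\theta_k$. This is a TD version of the dynamics of \citet{kia}, and only $\theta_k^i$ is transmitted.
\end{description}

The dual equilibrium is $\bar u_\infty:=\bar M^\dagger(b_i-b)_{i=1}^N$. We measure the error by
\[
\cE_k:=\frac1N\E\Big[\|\bar\theta_k-\mathbf 1_N\otimes\theta_c\|^2+\|\bar M\bar M^\dagger\bar u_k-\bar u_\infty\|^2\Big].
\]
For Algorithm 1, this is the quantity bounded by Lim and Lee.

Write $L=Q\,\mathrm{diag}(\lambda_j)Q^\top$ and $M=Q\,\mathrm{diag}(m_j)Q^\top$ with $Q$ orthogonal, and call $\sum_iQ_{ij}v^i$ the $j$-th component of a stacked vector $\bar v$. The noise $\xi^i(o):=g^i(o;\theta_c)-(b_i-b)$ has mean zero, and
\[
g^i(o;\theta)=-A(o)(\theta-\theta_c)+(b_i-b)+\xi^i(o).
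\]
All agents share $A(o)$, and $\bar M\bar u_\infty=(b_i-b)_{i=1}^N$. Hence the $j$-th components of the primal and dual errors form a vector $z_{j,k}$ that obeys \eqref{eq:mode}, with $\ell=\eta\lambda_j$, $m=m_j$, and noise $\xi_j$, the $j$-th component of $\bar\xi$. The dual component vanishes for $j=1$, which gives a consensus mode. For both algorithms, the conditions of Section~\ref{sec:pd} hold with
\begin{equation}\label{eq:rho}
\Lambda:=\eta\lambda_N=m_N,\qquad \rho:=\min\{\mu,m_2^2\}/160 .
\end{equation}
For $N=1$, take $\Lambda=0$ and $\rho=\mu/160$. By orthogonality, $\cE_k=\frac1N\sum_j\E\|z_{j,k}\|^2$. With $\sigma_j^2:=\E_d\|\xi_j(o)\|^2$, orthogonality and Lemma~\ref{lem:td} also give
\begin{equation}\label{eq:cV}
\cV:=\frac1N\sum_{j=1}^N\frac{\sigma_j^2}{\mu+\eta\lambda_j}\;\le\;\frac1{N\mu}\sum_{i=1}^N\E_d\|\xi^i(o)\|^2\;\le\;\frac{4R^2}{(1-\gamma)^2w}.
\end{equation}

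\subsection{i.i.d.\ observation case}

\begin{theorem}\label{thm:iid}
Consider Algorithm 1 or 2 in the i.i.d.\ model, with any $\eta>0$ and step-sizes satisfying \eqref{eq:step}. For all $k\ge0$,
\[
\cE_k\le4e^{-4\rho t_k}\cE_0+4\alpha_k\cV\le4e^{-4\rho t_k}\cE_0+\frac{16\,\alpha_kR^2}{(1-\gamma)^2w}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. For a constant step-size $\alpha$, the noise term of Lim and Lee is at least of order $\alpha\kappa^2R^2/((1-\gamma)^3w^3)$, whatever the gain. Their decay rate is at most $\mu\min\{\kappa^{-2},\eta^2\lambda_2^2\}$, while that of Theorem~\ref{thm:iid} is of order $\min\{\mu,\eta^2\lambda_2^2\}$. Thus $\lambda_N$ disappears from both terms, which confirms their suggestion on every graph. By \eqref{eq:cV}, larger eigenvalues only decrease the noise term.

\subsection{Markovian observation case}

\begin{theorem}\label{thm:markov}
There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. Consider Algorithm 1 or 2 in the Markovian model, with any $\eta>0$ and step-sizes satisfying \eqref{eq:step} and $\alpha_0\tau\le c_0\rho$. For all $k\ge0$,
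\[
\cE_k\le Ce^{-\rho t_k}(\cE_0+R^2)+C\tau\alpha_k\cV .
\]
\end{theorem}

The proof is in Appendix~\ref{app:markov}. The main difficulty is the bias caused by the correlation between $A(o_k)$ and the iterate, which the dual variable accumulates over a time of order $1/\rho$. The estimate \eqref{eq:point} keeps this bias below the noise term. Lim and Lee treat only $\eta=1$ in this model, and their step-size condition involves $N$, $q$, $R$ and the total number of iterations. None of these enters the condition above.

It remains to choose the gain. We raise it until $\rho$ no longer depends on the graph. Let $\chi:=m_N/m_2$, so that $\chi=\kappa$ for Algorithm 1 and $\chi=\sqrt\kappa$ for Algorithm 2. For $N=1$, put $\chi=0$.

\begin{corollary}\label{cor:rate}
Start from zero, and choose $\eta$ so that $m_2=\sqrt\mu$. For Algorithm 1, this means $\eta=\sqrt\mu/\lambda_2$. Let $\alpha_0$ be the largest value allowed by Theorem~\ref{thm:iid} or~\ref{thm:markov}, and set
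\[
k_0:=\left\lceil\frac{\log(1/\alpha_0)}{\rho\alpha_0}\right\rceil,\qquad \frac1{\alpha_k}:=\frac1{\alpha_0}+\rho\max\{k-k_0,0\}.
\]
Then, with an absolute constant $C$,
\begin{equation}\label{eq:main}
\cE_k\le\frac{C\,\tau R^2}{(1-\gamma)^3w^2\,k}\qquad\text{for all }k\ge2k_0 .
\end{equation}
Here $k_0=\tilde\cO(1/\mu+\chi/\sqrt\mu)$ in the i.i.d.\ model, and $k_0=\tilde\cO(\tau/\mu^2+\chi/\sqrt\mu)$ in the Markovian model.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The constant phase serves only to shorten the burn-in. The step-size $\alpha_k=h_1/(k+h_2)$ of Lim and Lee, with $h_1=2/\rho$ and $h_2=h_1/\alpha_0$, gives the same bound for all $k\ge1$ with an additional term $C\cB h_2^2/(k+h_2)^2$. As in their work, the tuning uses $\mu$, $\tau$, $\lambda_2$ and $\lambda_N$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
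&Observation model&Iterate&Worst-case coefficient of $R^2/k$\\
\midrule
\citet{limlee}&i.i.d.&local&at least $\kappa^4(1-\gamma)^{-4}w^{-4}$\\
\citet{limlee}&Markovian&local&at least $\tau'q\kappa^4(1-\gamma)^{-4}w^{-4}$\\
\citet[Thm.~1(c)]{liu}&i.i.d.&network average&$(1-\gamma)^{-4}w^{-2}$\\
Corollary~\ref{cor:rate}&both&local&$\tau(1-\gamma)^{-3}w^{-2}$\\
Theorem~\ref{thm:minimax} (lower bound)&both&any estimator&$\tau(1-\gamma)^{-3}w^{-2}$\\
\bottomrule
\end{tabular}
\caption{Mean-squared error bounds for diminishing step-sizes, up to absolute constants.}\label{tab}
\end{table}

The factor $1/\sqrt\mu$ in the network part of the burn-in can be removed at the cost of one more vector per agent. The following variant combines separate learning, as in \citet{liu}, with a proportional-integral averaging filter, as in \citet{freeman}.
\begin{description}
\item[Algorithm 3.] Agent $i$ runs single-agent TD-learning on its own rewards, with the step-sizes of Corollary~\ref{cor:rate} for $N=1$. Let $\vartheta_k^i$ be the iterates, and let $k_1$ be the corresponding value of $k_0$. In parallel, the agents run Algorithm 2 with $g_k^i:=\vartheta_k^i-\theta_k^i$, with $m_2=1$, and with the constant step-size $1/(40(1+\sqrt\kappa))$. All vectors start from zero.
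\end{description}

\begin{theorem}\label{thm:cascade}
There are absolute constants $C,c>0$ such that Algorithm 3 satisfies, for all $k\ge4k_1$,
\[
\frac1N\sum_{i=1}^N\E\|\theta_k^i-\theta_c\|^2\le C\cB\Big(\frac{\tau}{\mu k}+e^{-ck/\sqrt\kappa}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:cor}. The rate \eqref{eq:main} is thus reached after the single-agent burn-in plus $\cO(\sqrt\kappa\log(2\kappa))$ iterations. In the i.i.d.\ model, $k_1=\cO(1/\mu)$.

\section{Lower bounds}

The rate \eqref{eq:main} cannot be improved even by an estimator that sees all rewards.

\begin{theorem}\label{thm:minimax}
Fix either observation model. Let $\gamma\in(0,1)$, $w\in(0,1]$, $R>0$, $\tau\in\mathbb N$ and $k\ge\tau/\mu$. There are two MAMDPs with the same features, both satisfying Assumption~\ref{as} and \eqref{eq:mix}, such that every estimator $\hat\theta$ based on $o_0,\dots,o_{k-1}$ has, on one of them,
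\[
\E\|\hat\theta-\theta_c\|^2\ge10^{-4}\,\frac{\tau R^2}{(1-\gamma)^3w^2\,k}.
\]
\end{theorem}

The next result concerns the role of the network in the burn-in.

\begin{theorem}\label{thm:network}
\begin{enumerate}
\item Let $w\le1/2$ and $N\ge2$. There is a MAMDP such that, for Algorithm 1 or 2 with any graph, gain and constant step-size $\alpha$, the matrix $I-\alpha B$ of some mode has spectral radius at least
\[
\max\Big\{1-\alpha\min\{\mu,4m_2^2\},\;\;1-4\min\{\mu,\sqrt\mu/\chi\}\Big\}.
\]
\item Let the graph be a path with $N$ divisible by four. Consider any algorithm in which the agents communicate with their neighbors once per observation. For each $k\le\sqrt\kappa/3$, there is a one-state MAMDP on which $\frac1N\sum_i\E\|\theta_k^i-\theta_c\|^2\ge\cB/16$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. By the first item, $\rho$ has the right order, and no constant gain and step-size make the mean dynamics relax in fewer than order $1/\mu+\chi/\sqrt\mu$ iterations. By the second item, the network part of the burn-in of Algorithm 3 is optimal up to a logarithm.

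\section{Conclusion}

The primal-dual distributed TD-learning algorithm of Lim and Lee attains the minimax rate $\tau R^2/((1-\gamma)^3w^2k)$ on every connected undirected graph. Once the gain is tuned, the graph affects only the time from which this rate holds. We have not shown that the term $\tau/\mu^2$ in the Markovian burn-in, or the logarithm in the network term, is necessary. Bounds for the worst agent and for directed or time-varying graphs are also left open.

\appendix

\section{Notations}
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\Ln{X}:=(\E\|X\|^2)^{1/2}$. The matrix $M^\dagger$ is the Moore--Penrose inverse of $M$, and $\preceq$ is the positive semi-definite order. The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde\cO$ hides a logarithmic factor.

\section{Technical lemmas}

\subsection{Proof of Lemma~\ref{lem:td}}\label{app:tech}
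Under $\E_d$, both $s$ and $s'$ have law $d$. Put $\Delta_x:=(\phi(s)-\gamma\phi(s'))^\top x$. We have
\[
x^\top Ax=x^\top\Sigma x-\gamma\,\E_d[(\phi(s)^\top x)(\phi(s')^\top x)] .
\]
The Cauchy--Schwarz inequality gives $x^\top Ax\ge(1-\gamma)x^\top\Sigma x\ge\mu\|x\|^2$. Expanding the square gives
\begin{equation}\label{eq:dir}
\E_d\Delta_x^2=2x^\top Ax-(1-\gamma^2)x^\top\Sigma x .
\end{equation}
Since $\|A(o)x\|\le|\Delta_x|$, this proves \eqref{eq:coco}.

Let $a:=(\theta_c^\top\Sigma\theta_c)^{1/2}$. Then $(1-\gamma)a^2\le\theta_c^\top A\theta_c=\theta_c^\top b\le Ra$, so $\|\theta_c\|^2\le a^2/w\le\cB\le R^2/\mu^2$. Hence $\|g^i(o;\theta_c)\|\le R+2\|\theta_c\|\le3R/\mu$. By \eqref{eq:dir},
\[
\E_d\Delta_{\theta_c}^2\le2Ra-(1-\gamma^2)a^2\le\frac{R^2}{1-\gamma^2}.
\]
Therefore $\E_d\|g^i(o;\theta_c)\|^2\le2R^2+2\E_d\Delta_{\theta_c}^2\le4R^2/(1-\gamma)=4\mu\cB$. \qed

\subsection{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}
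The only properties of $A(o)$ that we use are \eqref{eq:coco} and $\mu\le1$.

For a consensus mode, take $W=V=\|x\|^2$. By \eqref{eq:coco}, $\E_d\|x-\alpha A(o)x\|^2\le(1-2\alpha(1-\alpha)\mu)\|x\|^2$. This suffices, because $2(1-\alpha)\mu\ge\mu+4\rho$.

For a disagreement mode, put
\[
U(o):=A(o)+\ell I,\quad U:=A+\ell I,\quad D(x):=x^\top Ux\ge\nu\|x\|^2,\quad K:=2(1+\ell),\quad \omega:=\min\{\nu,m^2/K\}.
\]
By \eqref{eq:coco},
\begin{equation}\label{eq:U}
\|Ux\|^2+\E_d\|(U(o)-U)x\|^2=\E_d\|U(o)x\|^2\le(2+2\ell)x^\top Ax+\ell^2\|x\|^2\le KD(x).
\end{equation}
Since $\ell\le m$, we have $m^2/K\ge\frac14\min\{1,m^2\}$, and so $\omega\ge40\rho$. Also $\omega^2\le\nu m^2/K\le m^2$. The conditions on the mode imply $\ell\le\Lambda$, so \eqref{eq:step} gives $\alpha K\le1/20$ and $\alpha m^2\le\alpha\Lambda\ell\le\nu/40$. Thus
\begin{equation}\label{eq:small}
\alpha K\le1/20,\qquad \alpha m^2\le\omega/20 .
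\end{equation}
For any quadratic form $F$,
\[
\E_dF(z-\alpha B(o)z)=F(z)+\alpha\dot F(z)+\alpha^2\E_dF(B(o)z),
\]
where $\dot F$ is the derivative along $\dot x=-Ux-my$, $\dot y=mx$.

\emph{The form $W$.} Let $W(z):=\|z\|^2+\frac{\omega}{2m}x^\top y$. Since $\omega\le m$, it lies between $\frac34\|z\|^2$ and $\frac54\|z\|^2$. By \eqref{eq:U} and $\omega K\le m^2$,
\[
\frac\omega{2m}|y^\top Ux|\le\frac12\sqrt{\omega D(x)}\,\|y\|\le\frac{D(x)}4+\frac\omega4\|y\|^2 .
\]
Together with $D(x)\ge\omega\|x\|^2$, this gives
\[
\dot W=-2D(x)+\frac\omega2(\|x\|^2-\|y\|^2)-\frac\omega{2m}y^\top Ux\le-D(x)-\frac\omega4\|z\|^2 .
\]
By \eqref{eq:U} and \eqref{eq:small},
\[
\alpha\,\E_dW(B(o)z)\le\tfrac54\alpha\big(2KD(x)+2m^2\|z\|^2\big)\le\tfrac18D(x)+\tfrac\omega8\|z\|^2 .
\]
The expected change of $W$ is therefore at most $-\alpha\omega\|z\|^2/8\le-4\rho\alpha W(z)$.

\emph{The form $V$.} Let $p:=x+Uy/m$, $V(z):=\|x\|^2+2\|y\|^2+\|p\|^2$, and $\mathcal D:=D(x)+D(y)\ge\nu\|z\|^2$. Clearly $V(Jv)=2\|v\|^2$. We have $\dot p=-my$ and $\dot y=mp-Uy$. Hence the derivatives of $\|x\|^2+\|y\|^2$ and $\|y\|^2+\|p\|^2$ are $-2D(x)$ and $-2D(y)$, so $\dot V=-2\mathcal D$. Next,
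\begin{align*}
\E_dV(B(o)z)&=\E_d\|U(o)x+my\|^2+2m^2\|x\|^2+\E_d\|(U(o)-U)x+my\|^2\\
&\le3KD(x)+3m^2\|z\|^2 ,
\end{align*}
which is at most $0.3\,\mathcal D/\alpha$ by \eqref{eq:small}. Finally,
\[
V(z)\le3\|x\|^2+2\|y\|^2+\frac{2KD(y)}{m^2}\le\frac{4\mathcal D}\omega\le\frac{\mathcal D}{10\rho}.
\]
The expected change of $V$ is at most $-1.7\alpha\mathcal D\le-\alpha\nu\|z\|^2-7\rho\alpha V(z)$, which proves \eqref{eq:V}. \qed

\subsection{Proof of Lemma~\ref{lem:resp}}\label{app:resp}
By Jensen's inequality, \eqref{eq:W} and \eqref{eq:V} hold with $B$ in place of $B(o)$. Iterating \eqref{eq:W} gives \eqref{eq:decay}.

Let $\zeta_i:=\Psi_{i,n}Jv$, so that $\zeta_n=Jv$ and $\zeta_{i+1}=G_iv$. Because the factors commute, $\zeta_i=(I-\alpha_iB)\zeta_{i+1}$. We may thus apply \eqref{eq:V} backward in time:
\[
\nu\alpha_ie^{4\rho T_i}\|G_iv\|^2\le e^{4\rho T_{i+1}}V(\zeta_{i+1})-e^{4\rho T_i}V(\zeta_i).
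\]
Summing over $i<n$ gives \eqref{eq:energy}.

For $k\le i<n$, we have $G_k=\Psi_{k+1,i+1}G_i$. By \eqref{eq:decay},
\[
e^{4\rho T_{k+1}}\|G_kv\|^2\le\tfrac53e^{4\rho T_i}\|G_iv\|^2 .
\]
Multiply by $\alpha_i$, sum over $k\le i<n$, and use \eqref{eq:energy}. This gives $\nu T_k\|G_k\|^2\le\frac{10}3e^{-4\rho T_{k+1}}$. Adding $\|G_k\|^2\le\frac53e^{-4\rho T_{k+1}}$ and using $5e^{4\rho\alpha_k}\le9$ proves \eqref{eq:point}. \qed

\section{i.i.d.\ observation model: proof of Theorem~\ref{thm:iid}}\label{app:iid}

We compare second-moment matrices in the positive semi-definite order, as is done for least squares by \citet{bach}. Fix a mode and drop its index. Define
\[
\cT_\alpha X:=\E_d\big[(I-\alpha B(o))X(I-\alpha B(o))^\top\big],\qquad \Gamma:=J\,\E_d[\xi\xi^\top]J^\top .
\]
The map $\cT_\alpha$ is linear and preserves the order. For $X\succeq0$, let $V[X]$ be the mean of $V(z)$ when $\E zz^\top=X$, and define $W[X]$ in the same way. Lemma~\ref{lem:lyap} gives
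\begin{equation}\label{eq:mat}
W[\cT_\alpha X]\le(1-4\rho\alpha)W[X],\qquad V[\cT_\alpha X]\le(1-4\rho\alpha)V[X]-\alpha\nu\tr X .
\end{equation}

Write $z_k=z_k'+z_k''$, where $z'$ solves \eqref{eq:mode} from $z_0$ with $\xi=0$, and $z''$ solves \eqref{eq:mode} from zero. By \eqref{eq:W}, $\E\|z_k'\|^2\le\frac53e^{-4\rho t_k}\|z_0\|^2$. The vector $z_k''$ has mean zero and is independent of $o_k$. Hence $X_k:=\E z_k''z_k''^\top$ satisfies
\[
X_{k+1}=\cT_{\alpha_k}X_k+\alpha_k^2\Gamma,\qquad X_0=0 .
\]

Let $Y:=\alpha_0\sum_{i\ge0}(1-\rho\alpha_0)^{-i-1}\cT_{\alpha_0}^i\Gamma\succeq0$. The series converges by \eqref{eq:mat}, and
\begin{equation}\label{eq:Y}
\cT_{\alpha_0}Y+\alpha_0\Gamma=(1-\rho\alpha_0)Y .
\end{equation}
Applying $V[\cdot]$ to \eqref{eq:Y} and using \eqref{eq:mat} gives $\nu\tr Y\le V[\Gamma]\le2\sigma^2$.

The function $\alpha\mapsto\cT_\alpha Y+\alpha\Gamma-(1-\rho\alpha)Y$ is quadratic with a positive semi-definite leading coefficient. It vanishes at $0$ and at $\alpha_0$, so it is negative semi-definite on $[0,\alpha_0]$. If $X_k\preceq\alpha_kY$, it follows that
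\[
X_{k+1}\preceq\alpha_k(\cT_{\alpha_k}Y+\alpha_k\Gamma)\preceq\alpha_k(1-\rho\alpha_k)Y\preceq\alpha_{k+1}Y,
\]
where the last step uses \eqref{eq:step}. By induction, $\E\|z_k''\|^2\le2\alpha_k\sigma^2/\nu$ for all $k$. Therefore
\[
\E\|z_k\|^2\le\tfrac{10}3e^{-4\rho t_k}\|z_0\|^2+4\alpha_k\sigma^2/\nu .
\]
Averaging over the modes and using \eqref{eq:cV} completes the proof. \qed

\section{Markovian observation model: proof of Theorem~\ref{thm:markov}}\label{app:markov}

Put $\varepsilon:=\alpha_0\tau/\rho\le c_0\le1$ and $\beta_t:=2^{-\lfloor t/\tau\rfloor}$. Since $\rho\alpha_0\tau\le1/160$,
\begin{equation}\label{eq:geo}
\sum_{t\ge0}\sqrt{\beta_t}\;e^{2\rho\alpha_0(t+1)}\le C\tau .
\end{equation}

\paragraph{Step 1: coupling with a stationary trajectory.}
By \eqref{eq:mix}, any two rows of $P^\tau$ are within $1/2$ in total variation. Couple two trajectories in blocks of length $\tau$, maximizing the probability that the states agree at the end of each block, and keep the trajectories together once they do. This gives $d_{\mathrm{TV}}(P^t(s,\cdot),d)\le\beta_t$. It also gives a stationary trajectory $(o_k^\circ)$ with $\mathbb P(o_k\ne o_k^\circ)\le\beta_k$. Define
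\[
\epsilon_{j,k}:=\Ln{\xi_j(o_k)-\xi_j(o_k^\circ)},\qquad \Omega_j:=\sum_{k\ge0}\alpha_ke^{2\rho t_k}\epsilon_{j,k}.
\]
Orthogonality and Lemma~\ref{lem:td} give $\sum_j\epsilon_{j,k}^2\le N(6R/\mu)^2\beta_k$. By Minkowski's inequality, \eqref{eq:geo} and $\alpha_0\tau\le\mu$,
\begin{equation}\label{eq:Omega}
\Big(\frac1N\sum_j\Omega_j^2\Big)^{1/2}\le\frac{C\alpha_0\tau R}{\mu}\le CR .
\end{equation}

\paragraph{Step 2: the quantity to be bounded.}
Fix a mode and drop its index. Let
\[
Z_k^2:=e^{-\rho t_k}(\|z_0\|+\Omega)^2+\frac{\tau\alpha_k\sigma^2}{\nu}.
\]
If $Z_0=0$, then $z_k=0$ almost surely for all $k$. Otherwise, $K_n:=\max_{k\le n}\Ln{z_k}/Z_k$ is finite. We will prove that
\begin{equation}\label{eq:goal}
\Ln{z_n}\le C(1+\sqrt\varepsilon K_n)Z_n\qquad\text{for every }n .
\end{equation}
As $K_n$ is nondecreasing, this gives $K_n\le C(1+\sqrt\varepsilon K_n)$. For a small enough absolute constant $c_0$, we get $K_n\le2C$. Averaging $\E\|z_n\|^2\le4C^2Z_n^2$ over the modes and using \eqref{eq:Omega} then proves the theorem.

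Fix $n$, and use the notation of Lemma~\ref{lem:resp}. The sequence $Z_k$ is nonincreasing, and \eqref{eq:slow} gives $Z_k\le e^{\rho T_k/2}Z_n$ for $k\le n$. Since $T_k-T_{k+1}=\alpha_k$, every nonincreasing $\varphi:(0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{eq:riem}
\sum_{k<n}\alpha_k\varphi(T_k)\le\int_0^\infty\varphi(t)\,dt .
\end{equation}
Put $\tilde A(o):=A(o)-A$, so that $\|\tilde A(o)\|\le4$. With $e_k:=\xi(o_k)-\tilde A(o_k)J^\top z_k$, the recursion reads
\begin{equation}\label{eq:rec}
z_{k+1}=(I-\alpha_kB)z_k+\alpha_kJe_k .
\end{equation}
Hence
\[
z_n=\Psi_{0,n}z_0+\sum_{k<n}\alpha_kG_k\xi(o_k)-H_n,\qquad H_p:=\sum_{k<p}\Delta_k,\qquad \Delta_k:=\alpha_kG_k\tilde A(o_k)J^\top z_k .
\]
The first term has norm at most $CZ_n$ by \eqref{eq:decay}.

\paragraph{Step 3: the additive noise.}
Let $h$ be a vector-valued function of the state with $\E_dh=0$. By the Cauchy--Schwarz inequality,
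\[
\|P^th(s)\|^2=\Big\|\sum_{a}(P^t(s,a)-d(a))h(a)\Big\|^2\le2\beta_t\sum_a(P^t(s,a)+d(a))\|h(a)\|^2 .
\]
Thus $\E_d\|P^th\|^2\le4\beta_t\E_d\|h\|^2$. Let $S_k:=\alpha_kG_k\xi(o_k^\circ)$, and apply this to the conditional mean of $S_k$ given $s_k^\circ$. By the Markov property, for $i<k$,
\[
|\E\langle S_i,S_k\rangle|\le2\sqrt{\beta_{k-i-1}}\Ln{S_i}\Ln{S_k}.
\]
Using \eqref{eq:geo}, then \eqref{eq:slow}, and then \eqref{eq:energy} with $v=\xi(o)$, we obtain
\[
\E\Big\|\sum_{k<n}S_k\Big\|^2\le C\tau\sum_{k<n}\E\|S_k\|^2\le C\tau\alpha_n\,\E_d\sum_{k<n}\alpha_ke^{\rho T_k}\|G_k\xi(o)\|^2\le\frac{C\tau\alpha_n\sigma^2}\nu .
\]
Replacing $o_k^\circ$ by $o_k$ changes the sum by at most $3\sum_{k<n}\alpha_ke^{-2\rho T_k}\epsilon_k\le3e^{-2\rho t_n}\Omega$ in $L^2$. The additive term therefore has $L^2$ norm at most $CZ_n$.

\paragraph{Step 4: an identity for the multiplicative noise.}
We use a finite-horizon form of the Poisson equation \citep{bmp} in which the iterate is carried along the mean dynamics. Fix $p\le n$, and define for $k\le p$
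\[
F_k(s):=\sum_{i=k}^{p-1}\alpha_iG_i\,\E[\tilde A(o_i)\mid s_k=s]\,J^\top\Psi_{k,i}.
\]
Then $F_p=0$. Since $\|\E[\tilde A(o_i)\mid s_k=s]\|\le4\beta_{i-k}$, Lemma~\ref{lem:resp} gives
\[
\|F_k(s)\|\le Cf_k,\qquad f_k:=\sum_{i=k}^{n-1}\alpha_i\psi_i\beta_{i-k}.
\]
Write $F_k$ for $F_k(s_k)$, and let $\mathcal F_k$ be generated by $s_0,o_0,\dots,o_{k-1}$. The variables $s_k$, $z_k$ and $H_k$ are $\mathcal F_k$-measurable. The Markov property and \eqref{eq:rec} give, for $k<p$,
\[
F_kz_k=\E[\Delta_k+F_{k+1}(I-\alpha_kB)z_k\mid\mathcal F_k]=\E[\Delta_k+F_{k+1}z_{k+1}-\alpha_kF_{k+1}Je_k\mid\mathcal F_k].
\]
Taking the inner product with $H_k=H_{k+1}-\Delta_k$ yields
\[
\E\langle H_k,\Delta_k\rangle=\E\big[\langle H_k,F_kz_k\rangle-\langle H_{k+1},F_{k+1}z_{k+1}\rangle+\langle\Delta_k,F_{k+1}z_{k+1}\rangle+\alpha_k\langle H_k,F_{k+1}Je_k\rangle\big].
\]
The first two terms sum to zero over $k<p$, because $H_0=0$ and $F_p=0$. Thus
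\[
\E\|H_p\|^2=\sum_{k<p}\E\big[\|\Delta_k\|^2+2\langle\Delta_k,F_{k+1}z_{k+1}\rangle+2\alpha_k\langle H_k,F_{k+1}Je_k\rangle\big].
\]
It follows that $H_*:=\max_{p\le n}\Ln{H_p}$ satisfies $H_*^2\le CI_1+CH_*I_2$, where
\[
I_1:=\sum_{k<n}\Ln{\Delta_k}\big(\Ln{\Delta_k}+f_{k+1}\Ln{z_{k+1}}\big),\qquad I_2:=\sum_{k<n}\alpha_kf_{k+1}\Ln{e_k}.
\]
Hence $\Ln{H_n}\le C(\sqrt{I_1}+I_2)$.

\paragraph{Step 5: bounds on $I_1$ and $I_2$.}
By \eqref{eq:point} and \eqref{eq:geo},
\begin{equation}\label{eq:crude}
\Ln{\Delta_k}\le C\alpha_ke^{-2\rho T_k}K_nZ_k,\qquad f_{k+1}\le C\tau\alpha_ke^{-2\rho T_k}.
\end{equation}
Therefore, by \eqref{eq:riem},
\[
I_1\le C\tau\alpha_0K_n^2Z_n^2\sum_{k<n}\alpha_ke^{-3\rho T_k}\le C\varepsilon K_n^2Z_n^2 .
\]
For $I_2$, use $\Ln{e_k}\le\sigma+\epsilon_k+4K_nZ_k$. By \eqref{eq:crude} and \eqref{eq:riem}, the last two summands contribute at most
\[
C\tau\alpha_0\Big(e^{-2\rho t_n}\Omega+K_nZ_n\sum_{k<n}\alpha_ke^{-3\rho T_k/2}\Big)\le CZ_n+C\varepsilon K_nZ_n .
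\]
The summand $\sigma$ accounts for the bias, and here we need the polynomial decay in \eqref{eq:point}. Exchanging the sums and using \eqref{eq:slow}, \eqref{eq:geo} and \eqref{eq:riem} gives
\begin{align*}
\sigma\sum_{k<n}\alpha_kf_{k+1}&=\sigma\sum_{i<n}\alpha_i\psi_i\sum_{k<i}\alpha_k\beta_{i-k-1}\le C\tau\sigma\sum_{i<n}\alpha_i^2\psi_i\\
&\le C\tau\sigma\alpha_n\int_0^\infty\frac{e^{-\rho t}}{\sqrt{\nu t}}\,dt\le C\sqrt{\frac{\tau\alpha_n}{\rho}}\sqrt{\frac{\tau\alpha_n\sigma^2}{\nu}}\le CZ_n .
\end{align*}
Thus $\Ln{H_n}\le C(1+\sqrt\varepsilon K_n)Z_n$. Together with Steps 2 and 3, this proves \eqref{eq:goal}. \qed

\section{Proofs of Corollary~\ref{cor:rate} and Theorem~\ref{thm:cascade}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The choice of $\eta$ gives $\rho=\mu/160$ and $\Lambda=\chi\sqrt\mu$. Thus $1/\alpha_0$ is of order $1+\chi\sqrt\mu$ in the i.i.d.\ model and $\tau/\mu+\chi\sqrt\mu$ in the Markovian model. This gives the stated orders of $k_0$.

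Since $\frac1N\sum_i\|b_i-b\|^2\le R^2$, we have $\cE_0\le\cB+R^2/\mu\le2\cB$. Theorems~\ref{thm:iid} and~\ref{thm:markov}, together with \eqref{eq:cV}, give
\begin{equation}\label{eq:tuned}
\cE_k\le C\cB\,(e^{-\rho t_k}+\tau\alpha_k).
\end{equation}
For $k\ge k_0$, \eqref{eq:slow} gives $e^{-\rho t_k}\le e^{-\rho\alpha_0k_0}\alpha_k/\alpha_0\le\alpha_k$. For $k\ge2k_0$, we also have $\alpha_k\le2/(\rho k)$. Hence $\cE_k\le C\tau\cB/(\mu k)$, which is \eqref{eq:main}.

For $\alpha_k=h_1/(k+h_2)$ with $h_1=2/\rho$, we have $e^{-\rho t_k}\le h_2^2/(k+h_2)^2$. Then \eqref{eq:tuned} gives the claim made after the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Let $\vartheta_*^i:=A^{-1}b_i$. These vectors have average $\theta_c$, and $\|\vartheta_*^i\|^2\le\cB$ by Lemma~\ref{lem:td} with $N=1$. Put $\delta_k^2:=\frac1N\sum_i\E\|\vartheta_k^i-\vartheta_*^i\|^2$. By \eqref{eq:tuned} and \eqref{eq:main} with $N=1$, we have $\delta_k^2\le C\cB$ for all $k$, and $\delta_k^2\le C\tau\cB/(\mu k)$ for $k\ge2k_1$.

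The second stage is \eqref{eq:alg} with $A(o)$ replaced by $I$, $b_i$ by $\vartheta_*^i$, and the noise by $\vartheta_k^i-\vartheta_*^i$. Its initial error is at most $2\cB$, because $m_2=1$. The matrix $I$ satisfies \eqref{eq:coco} with $\mu=1$, so \eqref{eq:decay} applies with $\rho=1/160$ and $\Lambda=\sqrt\kappa$. Let $a:=1/(40(1+\sqrt\kappa))$ be the step-size. By Minkowski's inequality, the error $\cE_n$ of this stage satisfies
\[
\sqrt{\cE_n}\le Ce^{-an/80}\sqrt{\cB}+Ca\sum_{k<n}e^{-a(n-k-1)/80}\delta_k .
\]
Let $n\ge4k_1$. The terms with $k<n/2$ contribute at most $C\sqrt{\cB}\,e^{-an/160}$, and the others at most $C\sqrt{\tau\cB/(\mu n)}$. Squaring completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use Le Cam's two-point method. A slowly refreshing chain supplies the factor $\tau$, as in the lower bounds of \citet{nagaraj} for regression.

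Take three states $0,+,-$ with scalar features $\phi(0)=\sqrt w$ and $\phi(\pm)=\pm1$. Every reward equals $R$. Let $P_0$ keep the state $0$ fixed and send each of $\pm$ to a uniformly random sign. Put $p:=\min\{1,2/\tau\}$. For $0<\epsilon\le\mu/2$, define
\[
d_\epsilon:=(1-\epsilon,\epsilon/2,\epsilon/2),\qquad P_\epsilon(s,\cdot):=p\,d_\epsilon+(1-p)P_0(s,\cdot),
\]
and start the chain from $d_\epsilon$. The kernel $P_0$ preserves $d_\epsilon$. Hence $d_\epsilon$ is stationary, and the distance in \eqref{eq:mix} is at most $(1-p)^\tau\le1/4$. Also $\Sigma=\epsilon+(1-\epsilon)w\ge w$.

The contributions of the two signs to $\E_d[\phi(s)\phi(s')]$ cancel, leaving $(1-\epsilon)w(1-p\epsilon)$. Thus $A=\epsilon+(1-\epsilon)(\mu+\gamma pw\epsilon)$ and $b=(1-\epsilon)R\sqrt w$, so that
\[
\theta_c=\frac{R\sqrt w}{h(\epsilon)},\qquad h(\epsilon):=\frac{\epsilon}{1-\epsilon}+\mu+\gamma pw\epsilon .
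\]
On $(0,\mu/2]$, we have $h'\ge1$ and $h\le5\mu/2$. Let $\delta:=\sqrt{\tau/(2\mu k)}\le1$, $\epsilon_0:=\mu/4$ and $\epsilon_1:=(1+\delta)\epsilon_0$. The two corresponding values of $\theta_c$ differ by at least $\Delta:=R\sqrt w\,\delta/(25\mu)$.

Bounding relative entropy by the chi-square divergence gives
\[
\mathrm{KL}(d_{\epsilon_1}\|d_{\epsilon_0})\le\frac{(\delta\epsilon_0)^2}{\epsilon_0(1-\epsilon_0)}\le\frac{\mu\delta^2}3 .
\]
By the chain rule and joint convexity, the relative entropy between the laws of the data is at most $(1+pk)\mu\delta^2/3$ in the Markovian model. In the i.i.d.\ model, where $\tau=p=1$, it is at most $2k\mu\delta^2/3$. Both are at most $k\mu\delta^2/\tau=1/2$. By Pinsker's inequality, the two laws share a common part of mass at least $1/2$.

The squared distances from any point to the two values of $\theta_c$ sum to at least $\Delta^2/2$. The two risks therefore sum to at least $\Delta^2/4$, and one of them is at least
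\[
\frac{\Delta^2}8=10^{-4}\,\frac{\tau R^2w}{\mu^3k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
1. Let successive states be independent uniform signs, and let $\phi(s)=(\sqrt w,s/\sqrt2)^\top$. Then $\Sigma=\mathrm{diag}(w,1/2)$ and $A=\mathrm{diag}(\mu,1/2)$. In the consensus mode, $B$ has the eigenvalues $\mu$ and $1/2$. In mode $j\ge2$, its eigenvalues include the two roots of
\[
\zeta^2-(1/2+\eta\lambda_j)\zeta+m_j^2=0 .
\]
One root has modulus at least $1/4$, so the other has modulus at most $4m_j^2$. Taking $j=2$ and the consensus mode proves the first bound.

For the second bound, we may assume that every spectral radius is at most one. Then $\alpha|\zeta|\le2$ for every eigenvalue $\zeta$ of every mode. The eigenvalue $1/2$ gives $\alpha\le4$, and the product of the two roots for $j=N$ gives $\alpha m_N\le2$. Hence
\[
\alpha\min\{\mu,4m_2^2\}\le\min\{4\mu,\,2\alpha m_2\sqrt\mu\}\le4\min\{\mu,\sqrt\mu/\chi\},
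\]
and the second bound follows from the first.

2. This is the usual distance argument on a path \citep[cf.][]{scaman}. Let $N=4n$. The path has $\sqrt\kappa=\cot(\pi/(2N))\le3n$, so $k\le n$. Take one state with feature $\sqrt w$. Give the first $2n$ agents reward $0$, and give all the others reward $R$, or all the others reward $-R$. In these two instances, $\theta_c=\pm\sqrt{\cB}/2$.

The first $n$ agents are at distance more than $k$ from every agent with a nonzero reward. Their estimates thus have the same law in both instances. Averaged over the two instances, each of these agents has mean-squared error at least $\cB/4$. They form a quarter of the network, which proves the claim.
\end{proof}

\end{document}
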